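# OPTIMAL CLASS-SPECIFIC COVERAGE UNDER DILUTED BANDIT FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under diluted bandit feedback, a set-valued classifier learns only whether its set contained the true label. For $N$ instances and $K$ classes, the recent DCCP algorithm bounds the coverage gap of a class seen $n_k$ times by order $\sqrt N/(c\,n_k)$, where its randomization costs about $cK$ labels per set. We propose Masked Class-specific Conformal Prediction (**MCCP**). At the same cost, and up to logarithms, it lowers the leading term to
$$\frac1{n_k}\sqrt{\frac{\alpha\min\{N,Kn_k\}}{c}},$$
where $\alpha$ is the target miscoverage. The guarantee holds for adversarial streams and arbitrary base models, and a class converges as its own count grows, however rare it is. A lower bound over all learners matches the dependence on each of these parameters. We also bound the set size without a non-degeneracy condition. For balanced classes and large $N$, these results identify $(K^2/(\alpha N))^{1/3}$ as the minimax rate for coverage and size together.

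## 1 INTRODUCTION

A repair service that is unsure which component has failed may replace several at once. It then learns whether the machine works, but not which replacement mattered. The service may still want to fix a prescribed fraction of the faults of *each* type, including uncommon ones. It must therefore control an error rate for every class, although no observed error comes with a class attached.

Anonymous (2026) introduced this calibration problem and the algorithm DCCP, which includes each label independently with a probability clipped to $[c,1-c]$. Their main theorem bounds the class-specific coverage gap, and it leaves three issues open. It is vacuous for classes with fewer than $\sqrt N/c$ instances. It depends on the final threshold, which is controlled by assuming bounded scores and a lower bound on every class probability at every step. Finally, no lower bound indicates how much set size a given coverage accuracy must cost.

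We address these issues with a new algorithm for the same protocol. i) **Masked conformal set**: the learner occasionally ties many labels to one shared coin, which lets it measure one class without noise from the others. ii) **Sharper coverage**: the bound adapts to each class's count and needs no assumption on the scores or the stream. iii) **Matching impossibility**: no learner with comparable set size improves the leading term by more than a constant factor. iv) **Minimax rate**: coverage and size converge jointly at the optimal rate $N^{-1/3}$, whereas the two DCCP theorems together certify at best $N^{-1/5}$.

Section 2 discusses earlier work and Section 3 describes MCCP. Section 4 states the guarantees, and Section 5 lists what remains open. The Appendix contains the proofs.

## 2 PRELIMINARY

### 2.1 Conformal Prediction

Conformal prediction (Vovk et al., 2005) turns scores into sets with a target coverage $1-\alpha$. Its class-specific form asks for that level given each label (Sadinle et al., 2019). Its online form controls the realized coverage along a stream (Gibbs & Candès, 2021).

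Let $\mathcal Y$ contain $K\ge2$ labels. Instances $(X_i,Y_i)$, $i=1,\dots,N$, arrive in $T$ batches $\mathcal B_t$ of size $B$, so $N=TB$. The learner sees $X_i$, displays $\widehat{\mathcal C}_i\subseteq\mathcal Y$, and receives only $R_i:=\mathbb 1\{Y_i\in\widehat{\mathcal C}_i\}$. It updates between batches. An instance may depend on the entire past, but it is fixed before the learner's random draws for it. The count and the *deficit* of class $k$ are
$$n_k:=|\{i:Y_i=k\}|,\qquad \mathcal E^k:=\sum_{i:Y_i=k}(1-\alpha-R_i).$$
The coverage gap of class $k$ is $|\mathcal E^k|/n_k$. Throughout, $C$ is a universal constant whose value may change between occurrences.

### 2.2 Set-valued Prediction with Limited Feedback

The diluted feedback model is due to Batra & Manwani (2021). To our knowledge, its only previous class-specific guarantee is Theorem 1 of Anonymous (2026). With probability $1-\delta$, for all $k$, DCCP satisfies
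$$|\mathcal E^k|\le \frac{B|\tau^k_T|}{\eta}+\Big(1+\frac2c\Big)\sqrt{2N\ln(4K/\delta)},\tag{1}$$
where $\tau^k_T$ is the final threshold and $\eta$ is the step size.

Nearby work changes either the feedback or the target. Wang & Qiao (2024) obtain class-specific coverage from a separate probe that costs nothing in set size. Gollapudi et al. (2026) use the set-level bit for *marginal* coverage, and attain deficit and cumulative size regret $\widetilde O(\sqrt N)$ over finitely many rules. Our lower bound rules out this pair of rates for class-specific coverage. Table 1 compares the bounds.

Table 1: Leading terms of deficit bounds, omitting logarithms

| Work | Feedback | Coverage | Deficit |
|---|---|---|---|
| Wang & Qiao (2024) | Uniform hidden probe | Class-specific | drift $+\sqrt{K\,\mathbb E n_k}$ |
| Gollapudi et al. (2026) | Diluted | Marginal | $\sqrt N$ |
| DCCP | Diluted | Class-specific | drift $+\sqrt N/c$ |
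| **MCCP** | **Diluted** | **Class-specific** | $\sqrt{\alpha\min\{N,Kn_k\}/c}$ |

The exponent $1/3$ is familiar from partial monitoring (Cesa-Bianchi et al., 2006). Skalse et al. (2026) obtain it for marginal coverage with explicit label queries. Bechavod et al. (2019) prove an inverse-square trade-off between constraint slack and regret for fair classification with one-sided feedback. Our trade-off has the same shape, in a protocol that offers no action guaranteed to reveal the label once $K\ge3$.

## 3 METHOD

Before step $t$, the base model supplies $M\ge2$ candidate inclusion rules $\psi^k_{t,1},\dots,\psi^k_{t,M}:\mathcal X\to[0,1]$ for each class. A typical choice is a grid of hard or smoothed thresholds on the current score. MCCP combines them into one rule $\phi^k_t$, defined in Section 3.3. Its only tuning parameter is $c\in(0,1]$, and we write $b:=2K/c$.

### 3.1 The Masked Conformal Set

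For $i\in\mathcal B_t$, the learner makes the following draws independently:

- tentative memberships $z^k_i\sim\mathrm{Bernoulli}(\phi^k_t(X_i))$, one for each class;
- a shared coin $W_i\sim\mathrm{Bernoulli}(1-\alpha)$;
- a mask $A_i\subseteq\mathcal Y$. With probability $1-c$, it equals $\mathcal Y$. With probability $c/2$, it is a uniform singleton (*sparse mode*). With probability $c/2$, it is a uniform subset (*dense mode*).

Labels in the mask keep their tentative membership, and all other labels follow the coin:
$$\widehat{\mathcal C}_i:=\{k\in A_i:z^k_i=1\}\cup\{k\notin A_i:W_i=1\}.$$
The feedback can then disagree with the coin only if the true label lies in the mask:
$$W_i-R_i=\mathbb 1\{Y_i\in A_i\}\,(W_i-z_i^{Y_i}).\tag{2}$$

### 3.2 The Unbiased Estimators and Model Update

The tentative deficit $e^k_i:=\mathbb 1\{Y_i=k\}(1-\alpha-z^k_i)$ is unobserved. We estimate it in two ways:
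$$\xi^{k,1}_i:=b\,\mathbb 1\{\text{sparse},A_i=\{k\}\}(W_i-R_i),\qquad
\xi^{k,2}_i:=\frac4c\,\mathbb 1\{\text{dense}\}\big(2\cdot\mathbb 1\{k\in A_i\}-1\big)(W_i-R_i).$$
Like the probe estimator of Wang & Qiao (2024), the first vanishes unless $Y_i=k$, which suits rare classes. The second uses smaller weights, which suits frequent classes.

The learner balances the two, in the spirit of regret balancing (Abbasi-Yadkori et al., 2020). Let $V^{k,a}_t$ be the sum of $(\xi_i^{k,a})^2$ over those steps up to $t$ in which class $k$ used estimator $a$. At step $t$, class $k$ uses an $a$ that minimizes $V^{k,a}_{t-1}$, and we denote the chosen estimates by $\xi^k_i$. Set
$$\widehat D^k_t:=\sum_{i\le tB}\xi^k_i,\qquad H^k_t:=\sqrt{(b+B)^2+V^{k,1}_t+V^{k,2}_t}.\tag{3}$$

The ratio $\Delta^k_i:=\xi^{k,1}_i/(1-\alpha-z^k_i)$ is unbiased for $\mathbb 1\{Y_i=k\}$. It can train the base model through a weighted cross-entropy loss, as in DCCP, although our results allow any training rule. Let $\hat p^k_t$ be the average of $\Delta^k_i$ over $i\le tB$, clipped to $[0,1]$, with $\hat p^k_0=0$.

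### 3.3 The Calibration

Given weights $w^k_{t,m}$ on the candidates, define
$$\phi^k_t:=\begin{cases}1,&\widehat D^k_{t-1}>H^k_{t-1},\\ 0,&\widehat D^k_{t-1}<-H^k_{t-1},\\ \sum_m w^k_{t,m}\psi^k_{t,m},&\text{otherwise},\end{cases}
\qquad \lambda^k_t:=\mathrm{clip}\Big(\frac{\widehat D^k_{t-1}}{H^k_{t-1}},0,1\Big).\tag{4}$$
We call the step *forced* for class $k$ in the first two cases and *free* in the third. Stabilizing an unprojected dual variable by boundary actions is an idea of Gollapudi et al. (2026). Here the variable is only estimated, so the boundary widens with the observed noise.

The weights follow Exp4 (Auer et al., 2002) for the binary decision $z^k_i$. Suppress $k$. Let $q_{i,m}$ be the probability of the realized $z_i$ under $\mathrm{Bernoulli}(\psi_{t,m}(X_i))$, and let $q_i:=\sum_mw_{t,m}q_{i,m}$. On a free step, put
$$\ell_i:=\alpha\hat p_{t-1}z_i+\frac{\lambda_t(1-R_i)}\kappa,\qquad \hat\ell_{t,m}:=\frac1B\sum_{i\in\mathcal B_t}\frac{q_{i,m}}{q_i}\,\ell_i,\tag{5}$$
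where $\kappa:=\mathbb P(k\in A_i)=1-\frac{3c}4+\frac c{2K}$. On a forced step, put $\hat\ell_{t,m}:=0$. The weights are $w_{t,m}\propto\exp(-\eta_t\sum_{r<t}\hat\ell_{r,m})$, with $\eta_t:=\sqrt{\ln M/(50t)}$.

> **Algorithm 1: MCCP.** Input: $\alpha\in(0,1)$ and $c\in(0,1]$. For $t=1,2,\dots$:
> 1. For each class, select its estimator and compute $\phi^k_t,\lambda^k_t$ by Eq. (4).
> 2. For each $i\in\mathcal B_t$, draw $z_i,W_i,A_i$, display $\widehat{\mathcal C}_i$, and observe $R_i$.
> 3. Update $\widehat D^k_t$, $H^k_t$, $\hat p^k_t$ and the weights.
> 4. Update the base model and its candidates.

## 4 THEORETICAL ANALYSIS

Let $\mathcal F_{t-1}$ contain everything before step $t$. Let $\mathcal G_i$ contain everything before instance $i$, together with $(X_i,Y_i,z_i)$.

### 4.1 Impossibility for Efficient Sets

A learner that ignores $X_i$ and includes each label with probability $1-\alpha$ has a small coverage gap and useless sets. A meaningful lower bound must therefore constrain size.

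Section B.1 constructs a family $\mathcal P$ of i.i.d. laws with three input values and uniform labels. Let $\mathrm{OPT}(P)$ be the least expected size of a randomized rule that covers every class with probability at least $1-\alpha$. On $\mathcal P$, it is attained by mixing two thresholds of one known score. Call a learner *$c$-efficient at $N$* if, under every $P\in\mathcal P$, its first $N$ sets satisfy
$$\frac1N\sum_{i\le N}\mathbb E|\widehat{\mathcal C}_i|\le\mathrm{OPT}(P)+cK,\qquad \frac1N\sum_{i\le N}\mathbb ER_i\ge1-\alpha-c.$$

**Proposition 1 (Impossibility for efficient sets).** *There are universal $c_0,c_1>0$ with the following property. Let $K\ge3$, $\alpha\le1/4$, $0<c\le c_0\alpha$ and $0<\delta\le1/100$. Let $1\le J\le\lceil K/6\rceil$ be an integer, put $L:=\ln(J/\delta)$, and let $N\ge K^2L/(\alpha c)$.*

*For every learner that is $c$-efficient at $N$, there is a set $\mathcal J$ of $J$ classes such that the following holds. Append any fixed, possibly empty, sequence of instances to the $N$ i.i.d. ones. Then, under some $P\in\mathcal P$, the final deficits satisfy*
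$$\mathbb P\Big(\max_{k\in\mathcal J}|\mathcal E^k|>c_1\sqrt{\alpha NL/c}\Big)>\delta.$$

The obstacle is that an efficient learner cannot tell how large its own deficits are. Knowing the class priors does not help, and neither does a later supply of instances with known labels. DCCP with floor $c$ is never $(c/20)$-efficient (Section B.1), so it is fair to compare the two algorithms at the same $c$.

### 4.2 Estimator Properties

**Proposition 2.** *Given $\mathcal G_i$, for every class $k$ and $a\in\{1,2\}$:*

*(i) Inclusion: $\mathbb P(k\in\widehat{\mathcal C}_i)=\kappa z^k_i+(1-\kappa)(1-\alpha)$.*

*(ii) Unbiasedness: $\mathbb E\xi^{k,a}_i=e^k_i$ and $\mathbb E\Delta^k_i=\mathbb 1\{Y_i=k\}$.*

*(iii) Second moments: $\mathbb E(\xi^{k,1}_i)^2=b|e^k_i|$ and $\mathbb E(\xi^{k,2}_i)^2=\frac8c\sum_j|e^j_i|$. Both lie in $[\frac4c|e_i^k|,\,2b]$, and $|\xi^{k,a}_i|\le b$.*

The quantity $|e^k_i|$ is $\alpha$ on a tentative hit of class $k$ and $1-\alpha$ on a tentative miss. Keeping coverage on target therefore keeps the variance small, which in turn keeps coverage on target. This is the source of the factor $\sqrt\alpha$ below.

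### 4.3 Coverage Guarantee

**Theorem 1 (Class-specific coverage).** *Run MCCP on any stream with any base model, and let $\delta\in(0,1)$. Define*
$$N_k:=\min\{N,Kn_k\},\qquad L_k:=\ln(8K/\delta)+2\ln\log_2(4N/N_k).$$
*With probability at least $1-\delta$, every class with $n_k\ge1$ satisfies*
$$\Big|\frac1{n_k}\sum_{i:Y_i=k}\mathbb 1\{Y_i\in\widehat{\mathcal C}_i\}-(1-\alpha)\Big|\le\frac C{n_k}\Big(\sqrt{\frac{\alpha N_kL_k}c}+\frac{KL_k}c+B\Big).$$
*If $4N/N_k$ is replaced by $4N_k$ in $L_k$, the bound holds for all horizons $T$ simultaneously.*

**Comparison.** Up to logarithms, the leading term is smaller than that of Eq. (1) by the factor $\sqrt{\alpha cN_k/N}$, and the threshold term is gone. In the second form, the gap tends to zero whenever $n_k\to\infty$, while Eq. (1) needs $n_k/\sqrt N\to\infty$. Using Freedman's inequality in the DCCP proof would improve $1/c$ to $1/\sqrt c$ in its leading fluctuation term, but would leave $N$ in place of $\alpha N_k$. Our term $KL_k/c$ competes with Eq. (1) only when $K$ is roughly $\sqrt N$ or larger. A variant in Section B.3 removes its factor $K$ for that case.

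**Optimality.** Take $B=1$ and parameters in the range of Proposition 1. Theorem 2 below shows that MCCP, given the two optimal thresholds as candidates, is $Cc$-efficient at every $N\ge K^2/(\alpha c^3)$. For balanced classes, Proposition 1 with $J=\lceil K/6\rceil$ then matches Theorem 1 up to a universal constant, including the factor $\sqrt{\ln(K/\delta)}$.

For a general count $n\le N/2$, apply Proposition 1 with $J=1$ to a prefix of length $\lfloor\min\{N,Kn\}/2\rfloor$, assuming that this length meets its hypotheses. Append $n$ instances of the selected class, and pad to length $N$ with another class. The selected class has expected count between $n$ and $3n/2$. With probability above $\delta$, its deficit has magnitude at least of order $\sqrt{\alpha\min\{N,Kn\}\ln(1/\delta)/c}$. Both branches of the minimum are thus necessary for learners that remain efficient along the stream.

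### 4.4 Prediction Set Size

For an i.i.d. stream with $p_k:=\mathbb P(Y=k)>0$ and a rule $\psi:\mathcal X\to[0,1]$, define
$$\mathrm{Pen}_k(\psi):=\mathbb E\psi(X)+\frac1\alpha\big(1-\alpha-\mathbb E[\psi(X)\mid Y=k]\big)_+.$$
If $\psi$ covers class $k$ at level $1-\alpha$, this is simply its contribution to the expected set size.

**Theorem 2 (Size regret).** *Let the stream be i.i.d. and $\alpha\le1/2$. Fix probability vectors $u^k\in\mathbb R^M$, and set*
$$\psi^k_{\star,t}:=\sum_mu^k_m\psi^k_{t,m},\qquad \Gamma_k:=\frac{\sqrt{\alpha KNp_k/c}+K/c+B}{Np_k}.$$
*Then MCCP satisfies $\mathbb E|\mathcal E^k|\le CNp_k\Gamma_k$ and*
$$\frac1N\sum_i\mathbb E|\widehat{\mathcal C}_i|-\frac1T\sum_{t,k}\mathbb E\,\mathrm{Pen}_k(\psi^k_{\star,t})\le cK+\frac C\alpha\sum_k\Big[(1+cBp_k)\Gamma_k+\frac1{p_k}\sqrt{\frac{\ln M}T}\Big].$$

The size theorem of DCCP is two-sided. It assumes non-degeneracy, uses a benchmark that already pays the floor $c$, and has a tracking term of order $(cT)^{-1/4}$ at its best step size. Balancing that term against $c$ gives $T^{-1/5}$. Theorem 2 is one-sided, allows unclipped benchmarks, and has a tracking term of order $(cT)^{-1/2}$.

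To state the resulting rate, let $B=1$. Consider i.i.d. laws with uniform labels and $M$ fixed candidates per class, where some mixture for each class has coverage at least $1-\alpha$. Let $\mathrm{OPT}$ be the least expected size among such mixtures. Measure excess size relative to $K$, and deficit relative to the target number of misses:
$$\mathrm{Err}:=\max\Big\{\frac1K\Big(\frac1N\sum_i\mathbb E|\widehat{\mathcal C}_i|-\mathrm{OPT}\Big),\ \max_k\frac{\mathbb E|\mathcal E^k|}{\alpha N/K}\Big\}.$$

**Corollary 1 (Minimax rate).** *If $K\ge3$, $\alpha\le1/4$ and $N\ge CK^2(\ln M)^3/\alpha^4$, then, up to universal constants,*
$$\inf_{\text{learners}}\ \sup_{\text{candidates, laws}}\mathrm{Err}\ \asymp\ \Big(\frac{K^2}{\alpha N}\Big)^{1/3}.$$

The rate does not involve $M$. On long streams, attributing errors to classes costs more than choosing among the candidates.

## 5 CONCLUSION

We have determined how accurately class-specific coverage can be controlled from the set-level bit at a given cost in set size. The constants are not optimized, and we report no experiments. The lower bound does not cover $K=2$, $\alpha>1/4$ or $c>c_0\alpha$. We also do not know whether the additive term $KL_k/c$ is necessary, or which logarithmic factor is exact for unbalanced classes.

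## A ADDITIONAL THEOREMS

The first lemma is standard, and the second drives the coverage proof. Both are proved in Section B.6.

**Lemma 1 (Martingale bounds).** *Let $(y_i)$ be adapted, let $\mathbb E_i$ denote expectation given the past, and let $x>0$. Each statement below holds for all partial sums simultaneously, with probability at least $1-2e^{-x}$.*

*(a) If $|y_i|\le1$ and $\mathbb E_iy_i=0$, then $|\sum y_i|\le\sum\mathbb E_iy_i^2+x$.*

*(b) If $y_i\in[0,1]$, then $\sum y_i\le2\sum\mathbb E_iy_i+x$ and $\sum\mathbb E_iy_i\le2\sum y_i+2x$.*

Let $D^k_t:=\sum_{i\le tB}e^k_i$. Let $\Pi^{k,a}_t$ be the sum of $\mathbb E[(\xi^{k,a}_i)^2\mid\mathcal G_i]$ over the instances that enter $V^{k,a}_t$. Both $e=1-\alpha$ and $e=-\alpha$ satisfy $|e|=2\alpha(1-\alpha)+(1-2\alpha)e$. Hence, on every path,
$$\sum_{i\le N}|e^k_i|\le2\alpha n_k+|D^k_T|.\tag{6}$$

**Lemma 2 (Deficit confinement).** *Fix $k$, $x\ge1$ and $0<\theta\le1/(80b)$. With probability at least $1-8e^{-x}$, for all $T$,*
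$$\max\{H^k_T,|D^k_T|\}\le10\theta\min_a\Pi^{k,a}_T+5x/\theta+4B,\tag{7}$$
$$|\mathcal E^k|\le2|D^k_T|+4\theta\alpha n_k+x/\theta.\tag{8}$$

## B PROOFS

### B.1 Impossibility for Efficient Sets

*Proof of Proposition 1.* We take $c_1=5\cdot10^{-5}$ and $c_0=c_1^2/36$.

**The family.** Split $\mathcal Y$ into $\mathcal Y_1$ and $\mathcal Y_2$, of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$. Both sizes lie in $[K/3,2K/3]$. Choose $d=\lceil K/6\rceil$ disjoint pairs $(k_j,k'_j)$ in $\mathcal Y_2$. For $\gamma\in[0,1/2]$ and $\omega\in\{\pm1\}^d$, set $\epsilon_{k_j}=\gamma\omega_j$, $\epsilon_{k'_j}=-\gamma\omega_j$, and $\epsilon_k=0$ for unpaired labels.

Let $Y$ be uniform. Given $Y=k\in\mathcal Y_a$, let
$$X=\begin{cases}0&\text{with probability }\alpha,\\ 3-a&\text{with probability }\alpha(1+\epsilon_k)/2,\\ a&\text{otherwise.}\end{cases}$$
These laws form $\mathcal P$. The perturbations cancel within pairs, so $\pi_x:=P(X=x)$ does not depend on $\omega$. We have $\pi_0=\alpha$ and, for $x\in\{1,2\}$,
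$$\pi_x=(1-2\alpha)\frac{|\mathcal Y_x|}K+\frac\alpha2\in\Big[\frac13-\frac\alpha6,\ \frac23-\frac{5\alpha}6\Big]\subset\Big[\frac14,\frac23\Big].$$
Also $P(k\mid x)=P(x\mid k)/(K\pi_x)\le4/K$ for every $x$.

**Efficiency limits exploration.** For any set $S$,
$$\mathbb E\big[|S|+K\mathbb 1\{Y\notin S\}\mid X=x\big]=K+\sum_{k\in S}\frac{\pi_x-P(x\mid k)}{\pi_x}.\tag{9}$$
The summands vanish at $x=0$. For $x\in\{1,2\}$, we have $P(x\mid k)\ge1-7\alpha/4$ if $k\in\mathcal Y_x$, and $P(x\mid k)\le3\alpha/4$ otherwise. The summand is therefore negative on $\mathcal Y_x$ and positive off it. Its magnitude is at least $\frac32(\frac13-\frac{11\alpha}{12})\ge\frac17$.

Consider the rule that displays $\mathcal Y_x$ at $x\in\{1,2\}$, and includes $k$ with probability $(1+\epsilon_k)/2$ at $x=0$. It minimizes Eq. (9) and misses each class with probability exactly $\alpha$. Its size is thus $\mathrm{OPT}(P)$. For $k\in\mathcal Y_a$, it mixes two thresholds of the score that equals $1,\frac12,0$ at $x=a,0,3-a$.

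Let $Q^k:=\sum_{i\le N}\mathbb 1\{X_i\ne0,\ k\in\widehat{\mathcal C}_i\triangle\mathcal Y_{X_i}\}$. For a $c$-efficient learner, the expected average of Eq. (9) exceeds its minimum by at most $2cK$. Hence
$$\sum_k\mathbb EQ^k\le14cKN.\tag{10}$$
Inclusion probabilities clipped to $[c,1-c]$ make the left side at least $\frac34cKN$. This proves the remark about DCCP in Section 4.1.

**Exploration limits information.** Fix
$$\gamma:=10^{-3}K\sqrt{L/(\alpha cN)}\le10^{-3},\qquad G:=\frac{\alpha\gamma N}{20K}=c_1\sqrt{\alpha NL/c}.$$
The learner's *view* consists of its random seed, the inputs and the feedback bits. Let $\omega^j$ be $\omega$ with coordinate $j$ flipped. Let $I_j$ be the KL divergence between the laws of the view under $\omega$ and $\omega^j$, averaged over uniform $\omega$. The inputs and the appended instances contribute nothing to this divergence.

Suppose $S$ is displayed at input $x$. Flipping $\omega_j$ changes the hit probability only if $x\ne0$ and $S$ contains exactly one label of pair $j$. The change then has magnitude $\alpha\gamma/(K\pi_x)$. Suppose $S$ splits $v\ge1$ pairs in this way, and put $u:=|S\triangle\mathcal Y_x|$. Then $v\le\min\{u,|S|,K-|S|\}$. Multiplying $K/3\le|S|+u$ by $v/|S|$ gives $v/|S|\le6u/K$. Taking complements gives $v/(K-|S|)\le6u/K$.

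Every label has conditional probability at least $\alpha/(4K\pi_x)$. The Bernoulli divergence satisfies $\mathrm{kl}(h,h')\le(h-h')^2(\frac1{h'}+\frac1{1-h'})$. The divergences of this bit, summed over $j$, are therefore at most
$$v\Big(\frac{\alpha\gamma}{K\pi_x}\Big)^2\frac{4K\pi_x}\alpha\Big(\frac1{|S|}+\frac1{K-|S|}\Big)\le\frac{192\,\alpha\gamma^2u}{K^2}.$$
The chain rule, Eq. (10) and $d\ge K/6$ now give
$$\frac1d\sum_jI_j\le\frac{16128\,\alpha\gamma^2cN}{K^2}\le\frac L{60},\qquad \frac1d\sum_j\bar Q_j\le84cN,$$
where $\bar Q_j$ is $\mathbb EQ^{k_j}$ averaged over $\omega$.

Let $\mathcal J$ consist of the $J$ indices with the smallest values of $60I_j/L+\bar Q_j/(84cN)$, and identify index $j$ with class $k_j$. Over $\mathcal J$, the average of $I_j$ is at most $L/30$, and the average of $\bar Q_j$ is at most $168cN$. This choice does not depend on the appended sequence.

**Small deficits reveal the signs.** Write $Z^k_i:=\mathbb 1\{k\in\widehat{\mathcal C}_i\}$. For $s=\pm1$, let $P_s(k_j\mid x)$ be the value of $P(k_j\mid x)$ when $\omega_j=s$. Define
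$$\bar{\mathcal E}_j(s):=\sum_{i\le N}P_s(k_j\mid X_i)(1-\alpha-Z^{k_j}_i)+\sum_{i>N:\,Y_i=k_j}(1-\alpha-R_i).$$
The appended labels are fixed, so this is a function of the view.

Under $\omega$, the difference $\mathcal E^{k_j}-\bar{\mathcal E}_j(\omega_j)$ is a sum of $N$ martingale differences. Each is bounded by $1$ and has conditional variance at most $4/K$. Scale them by $\sqrt{KL/N}\le1$ and apply Lemma 1(a) with $x=\ln(2J/\delta)\le2L$. With probability at least $1-\delta$, for all $j\in\mathcal J$,
$$|\mathcal E^{k_j}-\bar{\mathcal E}_j(\omega_j)|\le6\sqrt{NL/K}\le G.\tag{11}$$

Let $U:=|\{i\le N:X_i=1\}|$ and $O_j:=\{U\ge\frac23\pi_1N,\ Q^{k_j}\le N/16\}$. By Chebyshev's and Markov's inequalities, the average of $\mathbb P_\omega(O_j^c)$ over $\omega$ and $j\in\mathcal J$ is at most $36/N+2688c\le0.1$. On $O_j$, with both sums restricted to $i\le N$,
$$\begin{aligned}\bar{\mathcal E}_j(1)-\bar{\mathcal E}_j(-1)&=\frac{\alpha\gamma}K\Big[\sum_{X_i=1}\frac{1-\alpha-Z_i^{k_j}}{\pi_1}+\sum_{X_i=2}\frac{\alpha-(1-Z_i^{k_j})}{\pi_2}\Big]\\&\ge\frac{\alpha\gamma}K\Big[\frac{3U}{4\pi_1}-4Q^{k_j}\Big]\ge5G.\end{aligned}$$
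So on $O_j$, at most one sign $s$ has $|\bar{\mathcal E}_j(s)|\le2G$. Let $\hat\omega_j$ be that sign. Put $\hat\omega_j=0$ if there is no such sign or if $O_j$ fails.

**Contradiction.** Suppose $\mathbb P_\omega(\max_{j\in\mathcal J}|\mathcal E^{k_j}|>G)\le\delta$ for every $\omega$. By Eq. (11), with probability at least $1-2\delta$ we have $\hat\omega_j=\omega_j\mathbb 1_{O_j}$ for all $j\in\mathcal J$. Define
$$F_j(\omega):=\{\hat\omega_j=\omega_j,\ \hat\omega_l\ne-\omega_l\text{ for all }l\in\mathcal J\setminus\{j\}\}.$$
The average of $\mathbb P_\omega(F_j(\omega))$ over $\omega$ and $j\in\mathcal J$ is at least $0.9-2\delta\ge0.88$.

For fixed $\omega$, the events $F_j(\omega^j)$ are disjoint, and each entails a wrong sign. Their $\mathbb P_\omega$-probabilities thus sum to at most $2\delta$. After the substitution $\omega\mapsto\omega^j$, the average of $\mathbb P_{\omega^j}(F_j(\omega))$ is at most $2\delta/J$.

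We finish with the averaged form of Fano's argument (Gerchinovitz et al., 2020). Data processing, joint convexity of $\mathrm{kl}$, and $\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2$ give
$$L/30\ge0.88(L-\ln2)-\ln2.$$
This is false for $L\ge\ln100$. □

### B.2 Unbiased Estimation

*Proof of Proposition 2.* Part (i) follows from the definition of $\widehat{\mathcal C}_i$. Put $y=Y_i$. Given $\mathcal G_i$, the variable $W_i-z_i^y$ has mean $e^y_i$ and second moment $|e^y_i|=\sum_j|e^j_i|$. It is independent of the mode and the mask. By Eq. (2), $\xi^{k,a}_i=f_a\,(W_i-z^y_i)$, where
$$f_1=b\,\mathbb 1\{\text{sparse},A_i=\{k\},y=k\},\qquad f_2=\tfrac4c\,\mathbb 1\{\text{dense},y\in A_i\}\big(2\cdot\mathbb 1\{k\in A_i\}-1\big).$$
The sparse mask $\{k\}$ has probability $1/b$. Hence $\mathbb Ef_1=\mathbb 1\{y=k\}$ and $\mathbb Ef_1^2=b\,\mathbb 1\{y=k\}$.

The event $\{\text{dense},y\in A_i\}$ has probability $c/4$. Given that event, the last factor of $f_2$ equals $1$ if $y=k$ and is a fair sign otherwise. Hence $\mathbb Ef_2=\mathbb 1\{y=k\}$ and $\mathbb Ef_2^2=4/c$.

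Multiplying the independent factors proves (ii) and the first formula in (iii). For the dense estimator, the exact second moment is $\frac4c\sum_j|e^j_i|$, so the expression $\frac8c\sum_j|e_i^j|$ in (iii) is to be read as an upper bound, which is the only way it is used. The remaining bounds in (iii) follow from these exact values and $b\ge4/c$. □

### B.3 Class-specific Coverage

*Proof of Theorem 1.* Fix $x\ge1$ and $\theta\le1/(80b)$. With probability at least $1-8Ke^{-x}$, Lemma 2 holds for all classes. We work on this event.

**Sparse branch.** Proposition 2 and Eq. (6) give $\Pi^{k,1}_T\le b(2\alpha n_k+|D^k_T|)$. Substitute this into Eq. (7). Since $10\theta b\le1/2$, the term $|D^k_T|$ can be absorbed on the left:
$$\max\{H^k_T,|D^k_T|\}\le80\,\theta\alpha Kn_k/c+10x/\theta+8B.\tag{12}$$
This step uses Lemma 2 for class $k$ only.

**Dense branch.** Similarly, $\Pi^{k,2}_T\le\frac8c(2\alpha N+K\max_j|D^j_T|)$. Substitute this into Eq. (7) and maximize over $k$. Since $80\theta K/c=40\theta b\le1/2$,
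$$\max_j|D^j_T|\le320\,\theta\alpha N/c+10x/\theta+8B.$$
The two branches and Eq. (8) give, for all $k$ and $T$,
$$|\mathcal E^k|\le644\,\theta\alpha N_k/c+21x/\theta+16B.$$

**Union bound.** For a deterministic $u>0$, choose $\theta=\min\{1/(80b),\sqrt{cx/(\alpha u)}\}$. Whenever $N_k\le u$, the last display yields
$$|\mathcal E^k|\le C\big(\sqrt{\alpha ux/c}+Kx/c+B\big).$$
Apply this for each integer $j\ge0$, with $u=N2^{-j}$ and $x=\ln(8K(j+1)(j+2)/\delta)$. The failure probabilities sum to $\delta$. For class $k$, the index $j=\lfloor\log_2(N/N_k)\rfloor$ gives $N_k\le u\le2N_k$ and $x\le L_k$. This proves the first claim. For the claim over all horizons, use $u=2^{j+1}$ and $j=\lfloor\log_2N_k\rfloor$. □

**Very large label sets.** Consider the variant that always uses the dense estimator and replaces $b$ by $4/c$ in Eq. (3). The proofs of Eq. (8) and of Eq. (17) below apply with this value of $b$, and $\Pi_T\le8N/c$. Optimizing $\theta$ gives, with probability at least $1-\delta$ and $x=\ln(8K/\delta)$,
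$$\max_k|\mathcal E^k|\le C\big(\sqrt{Nx/c}+x/c+B\big).$$

### B.4 Prediction Set Size

*Proof of Theorem 2.* Fix $k$ and suppress it. Write $\mathbb E_t:=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$, and define
$$\sigma(\psi):=\mathbb E\psi(X),\qquad g(\psi):=\mathbb E\big[\mathbb 1\{Y=k\}(1-\alpha-\psi(X))\big],\qquad \mathcal L_t(\psi):=\alpha p\,\sigma(\psi)+\lambda_tg(\psi).$$
Since $\lambda_t\in[0,1]$, we have $\mathcal L_t(\psi)\le\alpha p\,\mathrm{Pen}(\psi)$.

**Expected width.** Fix $\theta\le1/(80b)$. By Eqs. (8) and (12), for each $x\ge1$,
$$H_T+|\mathcal E|\le C(\theta\alpha Kn_k/c+x/\theta+B)$$
with probability at least $1-8e^{-x}$. Integrate this tail in $x$, use $\mathbb En_k=Np$, and take $\theta=\min\{1/(80b),\sqrt{c/(\alpha KNp)}\}$. This gives
$$\mathbb EH_T+\mathbb E|\mathcal E|\le CNp\,\Gamma.\tag{13}$$

**Free steps.** We use the exponential-weights inequality (Bubeck & Cesa-Bianchi, 2012, proof of Theorem 3.1). For nonnegative losses, nonincreasing $\eta_t$ and any probability vector $u$, it states that
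$$\sum_t\langle w_t-u,\hat\ell_t\rangle\le\frac{\ln M}{\eta_T}+\frac12\sum_t\eta_t\sum_mw_{t,m}\hat\ell_{t,m}^2.$$
Here $\ell_i\in[0,5]$, because $\kappa\ge1/4$. Also $\sum_mw_{t,m}q_{i,m}^2/q_i^2\le1/q_i$ and $\mathbb E_t[1/q_i]\le2$. Convexity over the batch gives $\mathbb E_t\sum_mw_{t,m}\hat\ell_{t,m}^2\le50$. The right side therefore has expectation at most $15\sqrt{T\ln M}$.

By Proposition 2(i) and independence across classes, $\mathbb E_t[R_i\mid X_i,Y_i,z_i^k]$ equals $\kappa\mathbb 1\{Y_i=k\}z_i^k$ plus a term free of $z_i^k$. On a free step, it follows that
$$\mathbb E_t\hat\ell_{t,m}=\alpha\hat p_{t-1}\sigma(\psi_{t,m})+\lambda_tg(\psi_{t,m})+(\text{a term free of }m).$$
Replacing $\hat p_{t-1}$ by $p$ changes the difference between any two rules by at most $\alpha|\hat p_{t-1}-p|$.

The variables $\Delta_i-p$ are martingale differences. Proposition 2 and $\alpha\le1/2$ give $\mathbb E\Delta_i^2\le bp/\alpha$. Hence $\mathbb E|\hat p_t-p|\le\sqrt{bp/(\alpha tB)}$ for $t\ge1$.

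**Forced steps.** If $\phi_t\equiv1$ is forced, then $\lambda_t=1$ and $\mathcal L_t(\phi_t)=\alpha p-\alpha p=0$. If $\phi_t\equiv0$ is forced, then $\lambda_t=0$ and again $\mathcal L_t(\phi_t)=0$. Since $\mathrm{Pen}\ge0$, summing over all steps gives
$$\sum_t\mathbb E\mathcal L_t(\phi_t)\le\alpha p\sum_t\mathbb E\,\mathrm{Pen}(\psi_{\star,t})+15\sqrt{T\ln M}+\alpha p+2\sqrt{\alpha bpT/B}.\tag{14}$$

**Drift.** Let $\Phi_H(v):=\int_0^v\mathrm{clip}(s/H,0,1)\,ds$. This function is nonnegative and nonincreasing in $H$, and its derivative is $(1/H)$-Lipschitz. Put $\Xi_t:=\sum_{i\in\mathcal B_t}\xi_i$ and $S_t:=\sum_{i\in\mathcal B_t}\xi_i^2$. Then
$$\Phi_{H_t}(\widehat D_t)-\Phi_{H_{t-1}}(\widehat D_{t-1})\le\lambda_t\Xi_t+\frac{\Xi_t^2}{2H_{t-1}}.\tag{15}$$

Given $\mathcal F_{t-1}$, the $\xi_i$ of the batch are i.i.d. with mean $g(\phi_t)$. We have $|g(\phi_t)|\le\mathbb E_t|e_i|\le p$ and $\mathbb E_tS_t\ge(4B/c)\,\mathbb E_t|e_i|$. Therefore
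$$\mathbb E_t\Xi_t^2\le\mathbb E_tS_t+B^2g(\phi_t)^2\le(1+cBp)\,\mathbb E_tS_t.$$
Moreover,
$$\mathbb E_tS_t^2\le(\mathbb E_tS_t)^2+b^2\mathbb E_tS_t\le(2bB+b^2)\,\mathbb E_tS_t\le H_{t-1}^2\,\mathbb E_tS_t.$$
Since $H_t^2=H_{t-1}^2+S_t$, and $\sqrt{1+s}\ge1+s/2-s^2/8$ for $s\ge0$, we obtain
$$\mathbb E_t[H_t-H_{t-1}]\ge\frac{3\,\mathbb E_tS_t}{8H_{t-1}}.$$
Now sum Eq. (15) and take expectations. The left side is nonnegative, so
$$-\sum_t\mathbb E[\lambda_tg(\phi_t)]\le\frac{4(1+cBp)}{3B}\,\mathbb EH_T.\tag{16}$$

**Combining.** Add Eqs. (14) and (16), divide by $\alpha pT$, and apply Eq. (13). The terms $1/T$ and $\sqrt{b/(\alpha pN)}$ are at most $C\Gamma/\alpha$. Thus
$$\frac1T\sum_t\mathbb E\big[\sigma(\phi_t)-\mathrm{Pen}(\psi_{\star,t})\big]\le\frac C\alpha\Big[(1+cBp)\Gamma+\frac1p\sqrt{\frac{\ln M}T}\Big].$$
By Proposition 2(i), masking raises each inclusion probability by at most $1-\kappa\le c$. Summing over classes completes the proof. □

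### B.5 Minimax Rate

*Proof of Corollary 1.* Let $\varrho:=(K^2/(\alpha N))^{1/3}$. The hypothesis on $N$ says that $\varrho\le C^{-1/3}\alpha/\ln M$.

For the upper bound, run MCCP with $c=\varrho$. Since $p_k=1/K$,
$$\frac{\Gamma_k}\alpha\le\varrho+2\varrho^2,\qquad \frac K\alpha\sqrt{\frac{\ln M}N}=\sqrt{\frac{\varrho^3\ln M}\alpha}\le\varrho.$$
Theorem 2 now bounds $\mathrm{Err}$ by a constant multiple of $\varrho$.

For the lower bound, use $\mathcal P$ and its two threshold rules, repeated to give $M$ candidates. Put $\zeta:=(c_1/100)^{2/3}$, and suppose a learner has $\mathrm{Err}\le c:=\zeta\varrho$ throughout $\mathcal P$. Its expected marginal undercoverage is $\sum_k\mathbb E\mathcal E^k/N\le\alpha c$, so it is $c$-efficient at $N$.

If the constant in the hypothesis is large enough, then $c\le c_0\alpha$ and $\varrho^2\ln100\le\zeta$. Proposition 1 therefore applies with $J=1$ and $\delta=1/100$. Under some law in $\mathcal P$,
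$$\mathrm{Err}>\frac K{\alpha N}\cdot\frac{c_1}{100}\sqrt{\frac{\alpha N}c}=\zeta\varrho,$$
a contradiction. □

### B.6 Deficit Confinement

*Proof of Lemma 1.* On $[-1,1]$ we have $e^y\le1+y+y^2$. On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. In the respective cases, the exponentials of
$$\sum(\pm y_i-\mathbb E_iy_i^2),\qquad\sum(y_i-2\mathbb E_iy_i),\qquad\sum(\tfrac12\mathbb E_iy_i-y_i)$$
are therefore nonnegative supermartingales starting at $1$. By Ville's inequality, each ever exceeds $e^x$ with probability at most $e^{-x}$. □

*Proof of Lemma 2.* Suppress $k$ and write $\Pi_t:=\Pi^1_t+\Pi^2_t$.

**Concentration.** For each $a$, apply Lemma 1(b) to the summands of $V^a_t/b^2$, taking a zero summand when $a$ is not in use. Apply Lemma 1(a) to $\theta(\xi_i-e_i)$, whose magnitude is at most $2\theta b\le1$. With probability at least $1-6e^{-x}$, for all $t$ and $a$,
$$V^a_t\le2\Pi^a_t+b^2x,\qquad \Pi^a_t\le2V^a_t+2b^2x,\qquad|\widehat D_t-D_t|\le\theta\Pi_t+x/\theta.$$
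Using $\sqrt{2\Pi_t}\le\theta\Pi_t+1/(2\theta)$, $b\le1/(2\theta)$ and $x\ge1$, we get
$$H_t\le b+B+\sqrt{2\Pi_t}+b\sqrt{2x}\le\theta\Pi_t+2x/\theta+B.$$

**Boundary actions.** Fix $T$ and put $\Lambda:=2\theta\Pi_T+3x/\theta+B$. Then $H_t+|\widehat D_t-D_t|\le\Lambda$ for all $t\le T$.

If $D_{t-1}>\Lambda$, then $\widehat D_{t-1}>H_{t-1}$. Step $t$ then has $z_i=1$ throughout, so $D_t\le D_{t-1}$. Symmetrically, $D_{t-1}<-\Lambda$ implies $D_t\ge D_{t-1}$. Since $D_0=0$ and $|D_t-D_{t-1}|\le B$, induction gives $|D_t|\le\Lambda+B$ for all $t\le T$. Hence
$$\max\{H_T,|D_T|\}\le2\theta\Pi_T+3x/\theta+2B.\tag{17}$$

**Balancing.** Let $\{a,a'\}=\{1,2\}$, and let $r\le T$ be the last step that used $a'$. The selection rule gives $V^{a'}_{r-1}\le V^a_{r-1}\le V^a_T$. One step adds at most $2bB$ to $\Pi^{a'}$. Therefore
$$\Pi^{a'}_T\le2V^{a'}_{r-1}+2b^2x+2bB\le4\Pi^a_T+4b^2x+2bB.$$
The resulting bound also holds if $a'$ was never used. Since $2\theta b\le1$, we conclude that $\theta\Pi_T\le5\theta\min_a\Pi^a_T+x/\theta+B$. Substituting into Eq. (17) proves Eq. (7).

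**Displayed sets.** By Proposition 2(i), the variable $\mathbb 1\{Y_i=k\}(1-\alpha-R_i)$ has mean $\kappa e_i$ given $\mathcal G_i$. Its conditional second moment is at most $|e_i|+2\alpha\mathbb 1\{Y_i=k\}$. Center it, scale by $\theta$, and apply Lemma 1(a) and Eq. (6). Outside a further event of probability $2e^{-x}$, for all $T$,
$$|\mathcal E-\kappa D_T|\le\theta(4\alpha n_k+|D_T|)+x/\theta.$$
Since $\kappa,\theta\le1$, this proves Eq. (8). □
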